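# The cost of the index dimension for constraint aggregation methods in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing Newton-type methods for semi-infinite programming enforce feasibility by integrating the constraint over the index set. We study how many iterations any such method needs to bring the constraint violation below $\varepsilon$. The constraints are linear in $x\in R^n$, have smooth, normalized, $L$-Lipschitz coefficients on $[0,1]^m$, and hold strictly at a point of the unit ball. An iteration may make $N$ simultaneous queries. Each asks for the integral of a nonnegative function to relative accuracy $1/N$, for all derivatives at one index, or for a global solution of the lower level problem. Put $H=m\log L$ and $\mu=H/\log(N/\varepsilon)$. Assume that $L$, $1/\varepsilon$ and $\mu$ exceed an absolute constant and that $n\ge H\varepsilon^{-2}$. We prove that: (a) every randomized method needs $\Omega(\min\{\mu^{1/3}\varepsilon^{-2/3},\varepsilon^{-2}\})$ iterations in the worst case, (b) for $\mu\le1/\varepsilon$ this remains true when integrals of functions of the coefficients are exact, and (c) $O(\min\{H^{1/3}\varepsilon^{-2/3},\varepsilon^{-2}\})$ iterations suffice once $N$ exceeds a fixed power of $nH/\varepsilon$.

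**Keywords** Semi-infinite programming · Aggregated constraint · Smoothing method · Iteration complexity · Lower bound

## 1 Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min\{f(x):\ x\in R^n,\ g(x,v)\le0\ \ \forall\,v\in V\},\qquad V=[0,1]^m.\tag{1.1}$$

We write $\varphi(x)=\max_{v\in V}g(x,v)$ and call $x$ *$\varepsilon$-feasible* if $\varphi(x)\le\varepsilon$.

The Newton methods of [10,16] solve a KKT system in which $V$ is represented by finitely many attainers, so their limits need not be feasible. The methods of [11,15] therefore also use the aggregated constraint function

$$G(x)=\int_V[g(x,v)]_+\,dv$$

of [17]. Ling, Ni, Qi and Wu [11] proved global and superlinear convergence of their method under regularity assumptions and two conditions on the iterates. They also expressed the hope that an improved version could treat index sets of high dimension. One obstacle is the cost of quadrature. We ask whether another remains when quadrature is free: must the number of iterations grow with $m$, whatever aggregation, smoothing and step are used?

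Several related lower bounds are known. Nemirovski [12] and Bubeck et al. [4] treated parallel methods that receive local information about a convex function. Kornowski and Shamir [9] proved a bound of order $\varepsilon^{-2/3}$, up to logarithms, for deterministic methods that use two matrix–vector products per iteration. However, these models do not cover many arbitrary integrals per iteration, each of which sees all the constraints. Dagan and Feldman [6] allowed arbitrary averages, but only one round of them. The round lower bounds of [2,8] concern planar problems, and are expressed through the number of constraints rather than the accuracy.

We show that, when $n$ is large and the number of queries per iteration is a sufficiently large polynomial but far too small to discretize $V$, the optimal number of iterations is

$$\min\{m^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-2}\}$$

up to logarithmic factors. The precise statement is Theorem 2.1. In particular, when $m$ exceeds $\varepsilon^{-4}$ by a logarithmic factor, no aggregation method improves by more than a constant factor on the classical relaxation method [1]. The hard problems can be taken to satisfy the CD-regularity condition of [11]. To our knowledge, the dependence on $m$ has not been determined before.

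Section 2 defines the model and states the main theorem. Section 3 proves the lower bound for large $m$, and Sect. 4 proves it for the remaining $m$, where it also holds for exact integrals. Section 5 gives a nearly matching algorithm, and Sect. 6 lists what is left open.

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $\zeta$ is a standard Gaussian vector in $R^n$. We use the Gaussian concentration inequality: a $\lambda$-Lipschitz function of $\zeta$ exceeds its mean by $\delta$ with probability at most $e^{-\delta^2/(2\lambda^2)}$. This and the other standard probabilistic inequalities used below can be found in [3].

## 2 A model of aggregation methods

Let $g(x,v)=b(v)-a(v)^Tx$ and $d=(a,b)$. The class $\mathcal F$ consists of all $C^\infty$ maps $d$ such that

$$\|a(v)\|\le1,\quad|b(v)|\le1,\quad\max\{\|a(v)-a(v')\|,|b(v)-b(v')|\}\le L\|v-v'\|_\infty\tag{2.1}$$

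on $V$, and $\varphi(x^*)<0$ for some $x^*$ with $\|x^*\|\le1$. We only ask for an $\varepsilon$-feasible point, so the objective plays no role. One may take $f(x)=\frac12\|x\|^2$, as in Problem 14 of [11].

A method learns about $d$ through the following queries.

- **(O1)** Given $v\in V$, return $d(v)$ and all derivatives of $d$ at $v$.
- **(O2)** Given $x\in R^n$, return a global maximizer $v$ of $g(x,\cdot)$ and the answer to (O1) at $v$.
- **(O3)** Given a bounded Borel function $\psi\ge0$ on $V\times R^{n+1}$, return $\int_V\psi(v,d(v))\,dv$ with relative error at most $1/N$.
- **(O4)** Given a bounded Borel function $\psi$ on $R^{n+1}$, return $\int_V\psi(d(v))\,dv$ exactly.

An *iteration* consists of at most $N$ simultaneous queries. The queries and the final output are Borel functions of a random seed and of the answers from earlier iterations. Computation and memory are unrestricted.

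**Definition 2.1** Let $K$ be the least number of iterations after which some method using (O1)–(O3) outputs an $\varepsilon$-feasible point with probability at least $2/3$, for every $d\in\mathcal F$ and every way of giving admissible answers. Let $K^*\le K$ be the corresponding number when (O4) is also allowed.

A signed integrand costs two queries (O3). Hence the smoothed KKT map of [11] with $p$ attainers and its Jacobian can be evaluated in one iteration of $O(n+p)$ queries. The trial points of a line search can be evaluated together. The model also covers higher derivatives of smoothed aggregated constraints, other integral penalties, and exchange steps.

Put

$$H=m\log L,\qquad\ell=\log(N/\varepsilon),\qquad\mu=H/\ell .$$

We use the following assumptions, where $C$ is a sufficiently large absolute constant.

- **(A1)** $L\ge C$ and $0<\varepsilon\le1/C$.
- **(A2)** $\mu\ge C$, that is, $L^m\ge(N/\varepsilon)^C$.
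- **(A3)** $n\ge H\varepsilon^{-2}$.

**Theorem 2.1**

(i) *Under* (A1)–(A3), $K\ge C^{-1}\min\{\mu^{1/3}\varepsilon^{-2/3},\varepsilon^{-2}\}$.

(ii) *Under* (A1)–(A3), $K^*\ge C^{-1}\min\{\mu^{1/3}\varepsilon^{-2/3},\varepsilon^{-1}\}$.

(iii) *We always have $K\le\varepsilon^{-2}$. If* (A1) *holds and $N\ge(nH/\varepsilon)^C$, then $K\le CH^{1/3}\varepsilon^{-2/3}$, and this bound is achieved with* (O3) *alone.*

*Remark* Some assumption like (A2) is necessary, since one iteration suffices if it can evaluate $d$ on a fine grid. All the hypotheses hold together when $L$ is a large constant, $n$ and $N$ are suitable polynomials in $m/\varepsilon$, and $m$ exceeds a large multiple of $\log(1/\varepsilon)$. The bounds in (i) and (iii) then differ by a factor $O(\ell^{1/3})$.

Both lower bounds place finitely many inequalities inside a smooth problem. Let $\chi_0$ be a mollification, with radius $1/8$, of $\min\{1,[3-4\|y\|_\infty]_+\}$ on $R^m$, and set $\chi(y)=\chi_0(y)(1-\|y\|^2/m)$. Then $\chi$ is smooth, nonnegative, supported in $(-1,1)^m$ and $6$-Lipschitz for $\|\cdot\|_\infty$. Its maximum $\chi(0)=1$ is unique and nondegenerate.

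Let $\nu=\lfloor L/48\rfloor$, and divide $V$ into $Z=\nu^m$ cubical *cells*. By (A1), $Z\ge e^{H/2}$. Given cells $Q_j$ with centers $v_j$, vectors $d_j=(a_j,b_j)$ and weights $\xi_j\in[1,2]$, define

$$d(v)=d_0+\sum_{j\ge1}\chi\Big(\frac{v-v_j}{r_j}\Big)(d_j-d_0),\qquad d_0=(0,-1),\quad r_j=\frac{(\xi_j/2)^{1/m}}{2\nu}.\tag{2.2}$$

**Lemma 2.1** *Suppose that the cells $Q_j$ are distinct, $\|a_j\|\le1$ and $|b_j|\le1$. Then* (2.1) *holds, and*

$$\varphi(x)=\max\{-1,\ \max_j(b_j-a_j^Tx)\}.$$

*The maximum is attained at the corresponding center $v_j$, or at $v=0$ if it equals $-1$. Moreover, the answer to* (O4) *is $\psi(d_0)+\sum_j\xi_j\hat\psi(d_j)$, where the function $\hat\psi$ is determined by $\psi$.*

*Proof* The summands in (2.2) have disjoint supports, so $d(v)$ is a convex combination of $d_0$ and one $d_j$. Since $r_j\ge1/(4\nu)$, the Lipschitz constants are at most $48\nu\le L$. The last assertion follows from the substitution $v=v_j+r_jy$, because $r_j^m$ is proportional to $\xi_j$. □

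## 3 A lower bound for index sets of high dimension

We arrange the constraints in levels of decreasing size, so that each level masks all later ones in any fixed integral. Assume (A1)–(A3), and let

$$T=\big\lfloor10^{-4}\min\{\mu,\ \mu^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-2}\}\big\rfloor\ge2,\qquad\rho=100\varepsilon\sqrt T\le1,\qquad\delta=\frac{\sqrt H}{32T}.$$

For $1\le i\le T$, put $u_i=4\delta(2T-i)$ and $Y_i=\lceil e^{u_i^2}\rceil$. Let $Y=\sum_iY_i$, $\beta=(\varepsilon/N)^5$ and $\gamma=e^{-H/(256T)}$. From $\sqrt H/8\le u_i\le\sqrt H/4$ and the choice of $T$, we have

$$e^{-\delta u_i}\le\gamma\le\beta,\qquad e^{-\delta^2/\rho^2}\le\beta,\qquad Y\le e^{H/8},\qquad Y/Z\le\gamma^2.\tag{3.1}$$

Let $s^1,\dots,s^T$ be independent standard Gaussian vectors. *Level $i$* consists of $Y_i$ pairs $(y,Q)$, where $y=\rho s^i+\zeta$ and $Q$ is a uniformly random cell. Every pair has its own independent $\zeta$ and $Q$. It enters (2.2) in the cell $Q$, with weight $1$ and

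$$a=\frac{y}{4\sqrt n},\qquad b=2\varepsilon.$$

**Lemma 3.1** *With probability at least $1-7e^{-H/4}$, the hypotheses of Lemma 2.1 hold and $d\in\mathcal F$.*

*Proof* Two cells coincide with probability at most $Y^2/Z\le e^{-H/4}$. Let $S=\sum_is^i$. For all levels and pairs, consider the inequalities

$$\|\zeta\|\le2\sqrt n,\qquad\tfrac34n\le\|s^i\|^2\le4n,\qquad\|S\|\le2\sqrt{nT},$$

$$(S-s^i)^Ts^i\ge-n/4,\qquad\zeta^TS\ge-\rho n/4.$$

Each inequality in the first line fails with probability at most $e^{-n/64}$. Given $s^i$ or $S$ satisfying the first line, the corresponding expression in the second line is a centered Gaussian variable of variance at most $4nT$. Its bound therefore fails with probability at most $e^{-\rho^2n/(128T)}$. There are at most $6Y$ inequalities, and all these probabilities are at most $e^{-\varepsilon^2n}\le e^{-H}$.

If all the inequalities hold, then $\|a\|\le1$ and $y^TS\ge\rho n/4$ for every pair. Thus $x^*=S/(2\sqrt{nT})$ satisfies $\|x^*\|\le1$ and $a^Tx^*\ge\rho/(32\sqrt T)>2\varepsilon$. □

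The next lemma is a form of Hamilton's gradient estimate for the heat equation [7].

**Lemma 3.2** *Let $h(y,Q)\in[0,1]$ be a Borel function that is not almost everywhere zero, and let $Ph(s)=\mathbb E\,h(\rho s+\zeta,Q)$. Then $U_h=\sqrt{-\log Ph}$ is $(\rho/\sqrt2)$-Lipschitz.*

*Proof* We may assume $0<Ph<1$, since otherwise $U_h\equiv0$. Let $z$ be the mean of $\zeta$ under the law with density $h(\rho s+\zeta,Q)/Ph(s)$. Differentiating the Gaussian density gives $\nabla\log Ph(s)=\rho z$. By Jensen's inequality and $h\le1$,

$$e^{\|z\|^2}\le\mathbb E\,e^{z^T\zeta}/Ph(s)=e^{\|z\|^2/2}/Ph(s).$$

Hence $\|z\|\le\sqrt2\,U_h(s)$, and $\|\nabla U_h\|=\rho\|z\|/(2U_h)\le\rho/\sqrt2$. □

**Lemma 3.3** *Let $k<T$, and let $\psi(y,Q)\ge0$ be a fixed bounded Borel function. Denote by $A$ its sum over level $k$, and by $B$ its sum over levels $k+1,\dots,T$. Then $B\le2\gamma A$ with probability at least $1-7T\beta$.*

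*Proof* We may assume that $\psi$ is not almost everywhere zero. Put $h_\lambda=\min\{1,\lambda\psi\}$, let $h_\infty$ be the indicator of $\{\psi>0\}$, and let $u=u_k-2\delta=u_{k+1}+2\delta$.

The mean of $U_{h_\lambda}(s^1)$ is continuous in $\lambda$, because $|\log Ph_\lambda-\log Ph_{\lambda'}|\le|\log(\lambda/\lambda')|$. It tends to infinity as $\lambda\to0$, and decreases to the mean of $U_{h_\infty}(s^1)$ as $\lambda\to\infty$. We can therefore choose $h=h_\lambda$ such that either $\lambda<\infty$ and the mean equals $u$, or $\lambda=\infty$ and the mean is at least $u$.

By Lemma 3.2, Gaussian concentration and (3.1), with probability at least $1-T\beta$ we have

$$U_h(s^i)\ge u_{k+1}+\delta\ \text{ for all }i>k,\qquad\text{and}\qquad U_h(s^k)\le u_k-\delta\ \text{ if }\lambda<\infty.$$

Condition on such vectors $s^i$. The sum of $h$ over the levels after $k$ has mean at most $2Te^{u_{k+1}^2-(u_{k+1}+\delta)^2}\le2T\gamma$. It is thus less than $1$ with probability at least $1-2T\gamma$. In that case $B=0$ if $\lambda=\infty$, and $\lambda B<1$ otherwise.

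Suppose that $\lambda<\infty$. The sum of $h$ over level $k$ has mean at least $e^{u_k^2-(u_k-\delta)^2}\ge1/\gamma$, and its variance is at most its mean. By Chebyshev's inequality, $\lambda A\ge1/(2\gamma)$ with probability at least $1-4\gamma$. The exceptional probabilities sum to at most $7T\beta$. □

**Theorem 3.1** *Under* (A1)–(A3), $K\ge T$.

*Proof* Take a method with $T-1$ iterations and fix its seed. Consider the run in which iteration $k$ is answered for the map (2.2) built from levels $1,\dots,k$ only. Integrals are returned exactly for that map, and (O2) is answered by a center or by $v=0$, as in Lemma 2.1. The queries of iteration $k$ then depend only on the levels before $k$, and we condition on these levels.

We claim that, outside the exceptional event of Lemma 3.1, a given answer is inadmissible for the full problem with probability at most $8T\beta$.

For (O1), the point lies in at most one open cell. A later level uses this cell with probability at most $Y/Z\le\beta$.

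For (O2) at $x$, apply Lemma 3.3 to $\exp(j\arctan(-y^Tx))$ for $j=1,2,\dots$. If a later constraint has a larger value at $x$ than every constraint of level $k$, then $B>2\gamma A$ for all large $j$. By Fatou's lemma this has probability at most $7T\beta$. Otherwise the answer is admissible.

For (O3), let $I$ be the true integral and $I_k$ the answer. Apply Lemma 3.3 to the function that assigns to $(y,Q)$ the integral of $\psi(v,d(v))$ over $Q$ when this pair alone occupies $Q$. For distinct cells,

$$I-I_k=B-B_0,\qquad A\le I,$$

where $B_0$ is the integral of $\psi(v,d_0)$ over the cells of the levels after $k$. With probability at least $1-7T\beta$, this gives $B\le2\gamma I$.

To bound $B_0$, let $J$ be the integral of $\psi(v,d_0)$ over the cells not used before level $k$. Let $J'$ be the part of $J$ coming from cells used by levels $k,\dots,T$. By (3.1), $\mathbb EJ'\le\gamma^2J$, so $J'\le\gamma J$ with probability at least $1-\gamma$. Then $I\ge(1-\gamma)J$ and $B_0\le J'\le2\gamma I$. Consequently,

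$$|I-I_k|\le2\gamma I\le I/N,\tag{3.2}$$

and the claim follows.

Since $8NT^2\beta\le8\varepsilon$, the problem lies in $\mathcal F$ and all answers are admissible with probability at least $1-8\varepsilon-7e^{-H/4}>5/6$. The output $\hat x$ of this run is independent of level $T$, whose first vector $a$ has a symmetric distribution. With probability at least $1/2$, therefore, $a^T\hat x\le0$ and this constraint is violated by at least $2\varepsilon$.

Now use the oracle that gives the above answers when they are admissible, and exact answers otherwise. Averaging over the seed yields a problem in $\mathcal F$ on which the method fails with probability greater than $1/3$. □

*Remark* By (3.2), the theorem remains true if the relative error in (O3) is reduced to $2e^{-H/(256T)}$.

## 4 A lower bound with exact integrals

Theorem 3.1 has the required order when $\mu\ge1/\varepsilon$. For smaller $\mu$ we encode a chain of pointers and pack many of its links into each constraint. The round-by-round argument follows Nisan and Wigderson [14]. A different encoding of pointer chasing in convex feasibility appears in [8].

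An exact real number can carry unlimited information. We first show that random weights prevent this.

**Lemma 4.1** *Let a random variable $F$ with finitely many values determine a subset $S(F)$ of a set of $\Lambda$ labels. Let the $\xi_\lambda$ be uniform on $[1,2]$, independent of each other and of $F$. Put $\omega_\lambda=\xi_\lambda$ for $\lambda\in S(F)$, and $\omega_\lambda=0$ otherwise. Suppose that $q$ observations are made, each chosen in a Borel way from the earlier results. Each is either a linear form in $\omega$ or a Borel function of $(F,\xi)$ with values in $\{1,\dots,\Lambda\}$. Then the mutual information between $F$ and the results is at most $q\log(6\Lambda^2)$.*

*Proof* We replace the results by *records* that determine them. A result of the second type is its own record. For linear forms we perform Gaussian elimination.

Subtract from the new form the combination of earlier reduced forms that makes the difference $c$ vanish at all earlier pivots. If $c$ vanishes on $S(F)$, record a special symbol. Otherwise, take as pivot the first $\lambda\in S(F)$ that maximizes $|c_\lambda|$, and take $c/c_\lambda$ as the reduced form. Record $(\lambda,y)$, where

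$$y=c^T\omega/c_\lambda\in[-2\Lambda,2\Lambda].$$

Use counting measure on the discrete parts and Lebesgue measure on $y$. Each record then lies in a space of total measure $\Lambda+1+4\Lambda^2\le6\Lambda^2$.

We show that, given $F$, the records have joint density at most $1$. Fix their discrete parts, with pivots $\lambda_1,\dots,\lambda_r$, and fix $\xi$ at all other labels. Whenever these discrete parts occur,

$$y_i=\xi_{\lambda_i}+h_i(y_1,\dots,y_{i-1},\xi_{\lambda_{i+1}},\dots,\xi_{\lambda_r})$$

for certain Borel functions $h_i$. Replacing $\xi_{\lambda_1},\xi_{\lambda_2},\dots$ successively by $y_1,y_2,\dots$ is a sequence of shears, which preserve Lebesgue measure. The pivot weights have density at most $1$, and the assertion follows.

The conditional law of the records thus has relative entropy at most $q\log(6\Lambda^2)$ with respect to the normalized reference measure. Mutual information is at most the mean relative entropy with respect to any fixed law. □

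Assume (A1)–(A3). In this section, let

$$\kappa=\lfloor10^{-3}\min\{\mu,1/\varepsilon\}\rfloor,\quad J=\lfloor(64\varepsilon\kappa)^{-2/3}\rfloor,\quad T=\kappa J,\quad M=2\lceil(N/\varepsilon)^7\rceil.$$

Then $\kappa\ge1$, $J\ge2$, $\log M\le8\ell$, and

$$\tfrac1{32}\kappa^{1/3}\varepsilon^{-2/3}\le T\le\tfrac1{16}\kappa^{1/3}\varepsilon^{-2/3}\le1/\varepsilon.\tag{4.1}$$

Let $\eta=1/(4T)$ and $n_0=\lceil128T^2\log M\rceil$. Hoeffding's inequality for random sign vectors gives unit vectors $e_1,\dots,e_M\in R^{n_0}$ with $|e_s^Te_{s'}|\le\eta$ for $s\ne s'$. We use variables $x_2,\dots,x_T\in R^{n_0}$ and $x_{T+1}\in R$. Their number is at most $Tn_0\le H\varepsilon^{-2}\le n$, and any remaining variables are unused.

For $s,s'\in\{1,\dots,M\}$, define the following affine functions of $x$:

$$D_1(s)=1-e_s^Te_1,\qquad D_i(s)=1-\sqrt T\,e_s^Tx_i\quad(2\le i\le T),$$

$$D_{T+1}(s)=1-\sqrt T(-1)^sx_{T+1},\qquad R_i(s,s')=\alpha_{i+1}D_{i+1}(s')-\alpha_iD_i(s)\quad(1\le i\le T).$$

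Here $\alpha_i=1-i/(2T)$ for $i\le T$, and $\alpha_{T+1}=1/8$.

Let $F_1,\dots,F_T$ be independent uniformly random maps of $\{1,\dots,M\}$ into itself. Put $s_1=1$ and $s_{i+1}=F_i(s_i)$. For $1\le j\le J$, *block $j$* owns the $\kappa$ maps $F_i$ with $i\equiv j\pmod J$. For each tuple $(t_i)_{i\equiv j}\in\{1,\dots,M\}^\kappa$, it has the constraint

$$\frac1{2\sqrt{\kappa T}}\sum_{i\equiv j}R_i(t_i,F_i(t_i))-\varepsilon\le0.\tag{4.2}$$

Reserve a fixed cell for each block and tuple. This is possible because $JM^\kappa\le e^{9\kappa\ell}\le Z$. The *label* of (4.2) is $(t_i,F_i(t_i))_{i\equiv j}$. It determines the cell and the constraint, and it has $\Lambda=M^{2\kappa}$ possible values. Give all labels independent weights, uniform on $[1,2]$, and define $d$ by (2.2).

**Lemma 4.2** *This problem belongs to $\mathcal F$, and every $\varepsilon$-feasible point satisfies $(-1)^{s_{T+1}}x_{T+1}>0$.*

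*Proof* Since $J\ge2$, the terms in (4.2) involve disjoint sets of variables. The gradient therefore has norm at most $\sqrt{2\kappa T}/(2\sqrt{\kappa T})<1$. At $x=0$ we have $|R_1|\le1$, and $|R_i|=\alpha_i-\alpha_{i+1}$ for $i\ge2$. Hence the constant term has modulus at most $(\kappa T)^{-1/2}+\varepsilon<1$.

Define the unit vector $x^*$ by $\sqrt T\,x_i^*=e_{s_i}$ for $2\le i\le T$ and $\sqrt T\,x_{T+1}^*=(-1)^{s_{T+1}}$. At $x^*$ we have $R_i(s_i,s_{i+1})=0$. For $s\ne s_i$, any $s'$ and $i<T$,

$$R_i(s,s')\le\alpha_{i+1}(1+\eta)-\alpha_i(1-\eta)\le-\frac1{2T}+2\eta=0.$$

For $s\ne s_T$, we have $R_T(s,s')\le\frac14-\frac12(1-\eta)\le0$. Thus $\varphi(x^*)\le-\varepsilon$.

If $x$ is $\varepsilon$-feasible, add the $J$ constraints with $t_i=s_i$. The sum telescopes, and $D_1(s_1)=0$. We obtain

$$D_{T+1}(s_{T+1})\le32\varepsilon J\sqrt{\kappa T}=32\varepsilon\kappa J^{3/2}\le\tfrac12,$$

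which gives the stated sign. □

**Theorem 4.1** *Under* (A1)–(A3), $K^*\ge T=\kappa J$.

*Proof* Fix the seed of a method with $T-1$ iterations. Every query can be answered from at most three *reports* per block, each an observation of the type allowed in Lemma 4.1.

- For (O1), the owner of the relevant cell, if there is one, reports its label and weight.
- For (O2), every block reports the label and weight of a constraint with the largest value.
- For (O3), let $I_j$ be the integral over the cells of block $j$. The block reports the label and weight of a cell with the largest contribution $h$, and these determine $h$. If $h>0$, it also reports $\lfloor NI_j/h\rfloor\le NM^\kappa<\Lambda$. This determines $I_j$ within $h/N\le I_j/N$. The integral outside the reserved cells is known.
- For (O4), every block reports its part of the linear form in Lemma 2.1.

Let $\mathcal H_k$ consist of the reports from the first $k$ iterations together with $s_1,\dots,s_{k+1}$. Each entry is a function of earlier entries and of the data of one block, that is, its maps and weights. Hence the data of different blocks remain independent conditionally on $\mathcal H_k$.

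Let $\Delta_k$ be the expected total variation distance between the uniform law and the law of $s_{k+2}$ given $\mathcal H_k$. Clearly $\Delta_0=0$.

For $1\le k<T$, let block $j$ own $F_{k+1}$. It does not own $F_k$. Let $\mathcal G$ consist of $\mathcal H_{k-1}$ and the reports of block $j$ in iteration $k$. The rest of $\mathcal H_k$, including $s_{k+1}$, is a function of $\mathcal H_{k-1}$ and the other blocks. By conditional independence, $F_{k+1}$ has the same law given $\mathcal H_k$ as given $\mathcal G$. Likewise, $s_{k+1}$ has the same law given $\mathcal G$ as given $\mathcal H_{k-1}$.

Let $\pi(s)\in[0,1]$ be the distance between the uniform law and the law of $F_{k+1}(s)$ given $\mathcal G$. Then

$$\Delta_k=\mathbb E\,\pi(s_{k+1})\le\Delta_{k-1}+\frac1M\sum_s\mathbb E\,\pi(s)\le\Delta_{k-1}+\sqrt{\frac{I(F_{k+1};\mathcal G)}{2M}},$$

where $I(\cdot\,;\cdot)$ is mutual information. The last step uses the inequalities of Pinsker and Jensen and the independence of the values $F_{k+1}(s)$.

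Once the other blocks are fixed, $\mathcal G$ is determined by at most $4NT$ observations of block $j$, including its disclosed pointers. By Lemma 4.1,

$$I(F_{k+1};\mathcal G)\le4NT\log(6M^{4\kappa})\le28NT^2\log M.$$

Using $T\le1/\varepsilon$ and $\log M\le8N/\varepsilon$, we get

$$\Delta_{T-1}\le T^2\sqrt{14N\log M/M}\le11\varepsilon.$$

The output is a function of $\mathcal H_{T-1}$, and $M$ is even. By Lemma 4.2, the output is $\varepsilon$-feasible with probability at most $1/2+11\varepsilon<2/3$. Averaging over the seed completes the proof. □

Theorem 4.1 and (4.1) prove Theorem 2.1(ii), and hence part (i) for $\mu\le1/\varepsilon$. For $\mu\ge1/\varepsilon$ we have $\mu\ge\mu^{1/3}\varepsilon^{-2/3}$, and part (i) follows from Theorem 3.1.

*Remark* The lower bounds do not rely on degeneracy. With $f(x)=\frac12\|x\|^2$, each hard problem is equivalent to a finite quadratic program. Unless its offsets $b_j$ lie on one of finitely many hyperplanes, the active gradients are linearly independent and their multipliers are positive. In Sect. 3 this holds almost surely, as one sees by conditioning on the directions of the vectors $a$. In Sect. 4 we can arrange it by changing the offset of each label by a fixed amount smaller than $\varepsilon/2$, which preserves Lemma 4.2.

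The attainers are then interior points of $V$ at which $\nabla_vg=0$, $\nabla^2_{xv}g=0$ and $\nabla^2_{vv}g$ is negative definite. With the correct number of attainers, the KKT map of [11] is smooth near the solution, and its Jacobian is block triangular with nonsingular diagonal blocks. In particular, it is CD-regular.

## 5 A smoothing algorithm and its iteration bound

The bound $K\le\varepsilon^{-2}$ is the classical relaxation argument [1]. Start at $x=0$. While (O2) returns $v$ with $g(x,v)>\varepsilon$, replace $x$ by $x+\varepsilon a(v)$. Each such step decreases $\|x-x^*\|^2$ by more than $\varepsilon^2$.

For the other bound we adapt the Gaussian smoothing and sample reweighting of Bubeck et al. [4], whose bound for general convex functions is of order $n^{1/3}\varepsilon^{-2/3}$ up to logarithms. Here the Gaussian width of $a(V)$ takes the place of $\sqrt n$. The outer iteration is a variant of ball acceleration [5], with a search around a segment as in [13].

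Assume (A1). For $0<r\le1$, the set $a(V)$ has an $r$-net of at most $(L/r)^m$ points. Dudley's entropy bound gives

$$\mathbb E\max_v\big(-a(v)^T\zeta\big)=O\Big(\int_0^1\sqrt{m\log(L/r)}\,dr\Big)=O(\sqrt H).$$

Fix an upper bound $w\ge1$ for this expectation, valid on $\mathcal F$, with $w=O(\sqrt H)$.

We aggregate the constraints by the integral entropy function (see [18])

$$\varphi_t(x)=t\log\int_Ve^{g(x,v)/t}\,dv.$$

It is convex and $1$-Lipschitz, with $|\varphi_t(x)|\le1+\|x\|$. Integration over a cube of side $r$ containing a maximizer shows that

$$0\le\varphi(x)-\varphi_t(x)\le Lr(1+\|x\|)+tm\log(1/r).$$

We can thus fix $t\in(0,1]$ such that $\varphi-\varphi_t\le\varepsilon/16$ on $\mathcal B=\{x:\|x\|\le20\}$. The $n+1$ integrals of $e^{g/t}$ and $(1+a_i)e^{g/t}$, obtained from (O3), determine $\varphi_t(x)$ and each coordinate of $\nabla\varphi_t(x)$ within $O(1/N)$.

For $\varepsilon/2<\tau\le1/2$, define

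$$\sigma=\frac{\tau}{4w},\qquad\theta(x)=\mathbb E\,\varphi_t(x+\sigma\zeta)-\frac\tau4.$$

The function $\theta$ is convex and $1$-Lipschitz, and its gradient is $(1/\sigma)$-Lipschitz. The choice of $w$ and Jensen's inequality give

$$\varphi-3\tau/8\le\theta\le\varphi\quad\text{on }\mathcal B.\tag{5.1}$$

Put $\delta=10^{-3}(\varepsilon/w)^2$, so that $\delta\le\sigma$.

**Lemma 5.1** *Let $S$ be the set of points within distance $\sigma$ of a segment $[x,z]$, and suppose that $S\subseteq\mathcal B$ and $N\ge(nH/\varepsilon)^C$. With probability at least $1-\delta$, one iteration of queries* (O3) *yields $x^+\in S$, $\hat\theta\in R$ and $h\in R^n$ such that*

$$|\hat\theta-\theta(x^+)|\le\delta,\qquad\|h-\nabla\theta(x^+)\|\le\frac\delta{40},\qquad h^T(y-x^+)\ge-\delta\quad\forall\,y\in S.\tag{5.2}$$

*Proof* Let $\delta'=\delta/100$. Take a $\delta'\sigma$-net of $S$ with at most $(60/(\delta'\sigma))^n$ points. Cover $S$ by $O(1/\sigma)$ balls of radius $2\sigma$ centered on $[x,z]$. For each center $y_0$, evaluate $(\varphi_t,\nabla\varphi_t)$ at independent points $y_0+\sigma\zeta$.

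For a net point $y=y_0+\sigma e$ with $\|e\|\le2$, let $W=\exp(e^T\zeta-\|e\|^2/2)$. The vector

$$W\cdot(\varphi_t,\nabla\varphi_t)(y_0+\sigma\zeta)$$

has mean $(\theta(y)+\tau/4,\nabla\theta(y))$ and second moment $O(n)$. Also, $\mathbb EW=1$ and $\mathbb EW^2\le e^4$.

Divide the samples into groups of size $O(n^2/\delta^2)$. Call a group good if its exact average is within $\delta'/(2\sqrt n)$ of this mean and its average of $W$ is at most $2$. By Chebyshev's inequality, a group is good with probability at least $3/4$. For a good group, any admissible answers give an average with error at most $\delta'/\sqrt n$ in each coordinate.

Take $O(n\log(1/\delta))$ groups per center. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ a majority of the groups are good at every net point. Coordinatewise medians then estimate both $\theta$ and $\nabla\theta$ within $\delta'$ on the whole net. The number of queries is polynomial in $n/\delta$.

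Choose as $x^+$ a net point whose gradient estimate $h$ satisfies the last condition in (5.2). To see that one exists, let $\bar y$ minimize $\theta$ on $S$, and take the nearest net point. There $\|h-\nabla\theta(\bar y)\|\le2\delta'$, and hence

$$h^T(y-x^+)\ge\nabla\theta(\bar y)^T(y-\bar y)-81\delta'\ge-\delta\qquad\forall\,y\in S.\qquad□$$

**Algorithm 5.1**

**Step 0.** (Initialization) Set $x=0$ and $\tau=1/2$.

**Step 1.** (New stage) Set $z=0$, and define $\sigma$ and $\theta$ from $\tau$.

**Step 2.** (Search) Obtain $x^+$, $\hat\theta$ and $h$ from Lemma 5.1, and set $x:=x^+$.

**Step 3.** (Relaxation) If $\hat\theta>\tau/2$, set $z:=z-\tau h/(4\|h\|^2)$ and return to Step 2.

**Step 4.** (Termination) If $\tau\le\varepsilon$, output $x$. Otherwise halve $\tau$ and return to Step 1.

**Theorem 5.1** *Suppose that* (A1) *holds and $N\ge(nH/\varepsilon)^C$. With probability at least $2/3$, Algorithm 5.1 outputs an $\varepsilon$-feasible point within $76(w/\varepsilon)^{2/3}$ iterations.*

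*Proof* Suppose that (5.2) holds at each step for which $S\subseteq\mathcal B$. We show inductively that each stage starts with $\varphi(x)\le2\tau$, has at most $7\sigma^{-2/3}$ steps, and uses only sets $S\subseteq\mathcal B$. Initially, $\varphi(0)\le1$.

Since $S$ contains the ball of radius $\sigma$ about $x$, (5.2) gives $h^T(x-x^+)\ge\sigma\|h\|-\delta$. By convexity,

$$\theta(x)-\theta(x^+)\ge\sigma\|h\|-2\delta.\tag{5.3}$$

If $\hat\theta>\tau/2$, then $\theta(x^*)\le0$, convexity and (5.2) give $h^T(z-x^*)\ge\tau/2-3\delta\ge\tau/4$. Thus $h\ne0$, and the new point $z^+$ satisfies

$$\|z^+-x^*\|^2\le\|z-x^*\|^2-\frac{\tau^2}{16\|h\|^2}.\tag{5.4}$$

Suppose that the first $k\le7\sigma^{-2/3}$ steps of a stage all have $\hat\theta>\tau/2$. Then $2k\delta\le\tau$, and the last value of $\theta$ is positive. Summing (5.3) and (5.4), we obtain

$$\sum\|h\|\le3\tau/\sigma,\qquad\sum\|h\|^{-2}\le16/\tau^2.$$

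Hölder's inequality gives $k^3\le(\sum\|h\|)^2\sum\|h\|^{-2}\le144\sigma^{-2}$. The stage therefore ends within $7\sigma^{-2/3}$ steps. At its end, (5.1) yields $\varphi(x)\le\tau/2+\delta+3\tau/8\le\tau$.

By (5.4), $\|z\|\le2$, so each step increases $\max\{2,\|x\|\}$ by at most $\sigma$. The radius $\sigma$ starts at a value at most $1/8$ and is halved between stages. The total increase is thus at most $\sum7\sigma^{1/3}<17$, which ensures $S\subseteq\mathcal B$.

The last stage has $\sigma>\varepsilon/(8w)$. Summing the geometric series of stage lengths gives at most $76(w/\varepsilon)^{2/3}$ iterations. The probability that (5.2) fails in one of them is at most $76(w/\varepsilon)^{2/3}\delta<1/3$. □

Since $w=O(\sqrt H)$, this completes the proof of Theorem 2.1.

## 6 Final remarks

Under (A1)–(A3), no change of aggregation function, smoothing or search direction within the model of Sect. 2 can remove the dependence of the worst-case iteration count on $m$, until that count reaches order $\varepsilon^{-2}$. This limits improvements of the algorithm of [11] even on problems where its regularity condition holds at the solution. Algorithm 5.1 shows that the exponents are optimal. It uses exhaustive search between iterations and is not intended as a practical method.

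Three questions remain. First, the upper and lower bounds differ by a factor $O((\log(N/\varepsilon))^{1/3})$. Second, for exact integrals and $\mu>1/\varepsilon$, we have proved a lower bound only of order $1/\varepsilon$. Third, our examples need $n\ge H\varepsilon^{-2}$ and are smooth but not analytic, so smaller $n$ and polynomial coefficients require a separate analysis.
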